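# A One-Expansion Proof of the Trust Region Bound for Evolution Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust Region Evolution Strategies (TRES) replaces a Gaussian-smoothed objective by a local approximation that can be estimated from old samples. Its improvement guarantee rests on a theorem bounding the approximation error by $2\epsilon d(d+1)\alpha^2$. The usual proofs of such bounds first establish a performance difference identity and then control the distance between two multivariate distributions. In this paper, we show that neither lemma is needed. Multiplying out the likelihood ratio once gives the local approximation plus $\binom d2$ terms, and independence bounds each term by $4\epsilon\alpha^2$. This proves the full theorem with the smaller constant $2\epsilon d(d-1)$.

## Introduction

Evolution Strategies (ES) train a reinforcement learning agent by perturbing its parameters at random and observing the returns (Salimans et al. 2017). Every observation costs a rollout, so it is attractive to use one batch for several updates. Liu et al. (2019) designed TRES for this purpose. Their main theorem states that a local approximation $L_\theta(\tilde\theta)$, built from samples at the current parameter $\theta$, differs from the true objective $J(\tilde\theta)$ by at most a quadratic function of the largest one-dimensional total variation (TV) distance.

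Bounds of this type go back to Kakade and Langford (2002) and Schulman et al. (2015). The shortest earlier argument we know that yields the TRES theorem is the finite-horizon one presented by Li et al. (2025), with coordinates in place of time steps. It uses three lemmas: a performance difference identity, a bound on the expected advantage, and a coupling bound on the TV distance between the old and new distributions of a prefix. The dual form of the TV distance then combines them.

We work directly with the likelihood ratio, which is a product of $d$ factors $1+u_i$. Its constant and linear terms give the local approximation. The key step is to *group the remaining monomials by their two largest indices*. The largest index turns the return into an advantage, each of the two indices contributes a factor $2\alpha$, and all smaller indices recombine into a nonnegative weight of mean one. The expansion is classical (Bergström 1951), and the view of the surrogate as a first-order term is also known (Tang, Valko, and Munos 2020; Zheng et al. 2025). Our observation is that this grouping gives the whole theorem at once.

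The paper makes two contributions:

- A self-contained proof of the TRES theorem from one polynomial identity and one averaging step. The proof never estimates a distance between multivariate distributions.
- A check that the short proof loses no generality. It covers dependent coordinates and approximations of every order, and its constant is optimal over product search distributions.

## Background

We follow the definitions of Liu et al. (2019). Let $F:\mathbb R^d\to\mathbb R$ be the return, let $p_\theta$ be the density of $\mathcal N(\theta,\sigma^2I)$, and let $J(\theta)=\mathbb E_{X\sim p_\theta}[F(X)]$. Write $X^{1\cdots i}$ for the first $i$ coordinates of $X$. An expectation without a subscript is always over $X\sim p_\theta$.

The value function averages out the later coordinates, and the advantage function is its increment:

$$
\begin{aligned}
V_\theta(x^{1\cdots i})&=\mathbb E\big[F(x^{1\cdots i},X^{i+1\cdots d})\big], && 0\le i\le d,\\
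A_\theta(x^{1\cdots i})&=V_\theta(x^{1\cdots i})-V_\theta(x^{1\cdots i-1}), && 1\le i\le d.
\end{aligned}\tag{1}
$$

We abbreviate $V_i=V_\theta(X^{1\cdots i})$ and $A_i=A_\theta(X^{1\cdots i})$. The local approximation at a new parameter $\tilde\theta$ is

$$
L_\theta(\tilde\theta)=J(\theta)+\sum_{i=1}^d\mathbb E_{X^{1\cdots i-1}\sim p_\theta,\;X^i\sim p_{\tilde\theta}}[A_i].\tag{2}
$$

Its error is measured in terms of

$$
\epsilon=\max_{1\le i\le d}\ \sup_{x^{1\cdots i}}|A_\theta(x^{1\cdots i})|,\qquad
\alpha=\max_{1\le i\le d}\ \frac12\int\big|p_{\tilde\theta}(x^i)-p_\theta(x^i)\big|\,dx^i.\tag{3}
$$

We assume $\epsilon<\infty$, since otherwise the bound is vacuous. Then $|V_i-J(\theta)|\le i\epsilon$, so every $V_i$, including $V_d=F(X)$, is bounded. All expectations below therefore converge absolutely.

## Methodology

This section first expands $J(\tilde\theta)$ exactly and then reads the theorem off the expansion. Equations (4)–(9) form the entire proof. We close with two extensions and a tightness result.

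### Exact Expansion of Gaussian Smoothing

Let $r_i=p_{\tilde\theta}(X^i)/p_\theta(X^i)$ and $u_i=r_i-1$. These depend on $X^i$ alone, and by definition

$$
r_i\ge0,\qquad \mathbb E[r_i]=1,\qquad \mathbb E|u_i|\le2\alpha.\tag{4}
$$

Every $V_i$ has mean $J(\theta)$, so $\mathbb E[A_i]=0$ and $\mathbb E[r_iA_i]=\mathbb E[u_iA_i]$. The two quantities to be compared are thus

$$
J(\tilde\theta)=\mathbb E[r_1\cdots r_d\,F(X)],\qquad
L_\theta(\tilde\theta)=J(\theta)+\sum_{i}\mathbb E[u_iA_i].\tag{5}
$$

Multiply out $r_1\cdots r_d=\prod_k(1+u_k)$. The monomials whose two largest indices are $j<i$ add up to $u_ju_i\prod_{k<j}(1+u_k)$. Hence, with empty products equal to $1$,

$$
r_1\cdots r_d=1+\sum_iu_i+\sum_{j<i}r_1\cdots r_{j-1}\,u_ju_i.\tag{6}
$$

Each nonconstant term on the right has the form $Gu_i$, where $G$ is an integrable function of $X^{1\cdots i-1}$. For any such term,

$$
\mathbb E[Gu_iF(X)]=\mathbb E[Gu_iV_i]=\mathbb E[Gu_iA_i].\tag{7}
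$$

The first equality averages over the coordinates after $i$. The second holds because $u_i$ has mean zero and is independent of $GV_{i-1}$.

Now multiply Equation (6) by $F(X)$ and take expectations. By Equations (5) and (7),

$$
J(\tilde\theta)=L_\theta(\tilde\theta)+\sum_{j<i}\mathbb E\big[r_1\cdots r_{j-1}\,u_ju_i\,A_i\big].\tag{8}
$$

### Monotonic Improvement Guarantee

**Theorem 1** *For all $\theta,\tilde\theta\in\mathbb R^d$,*

$$
|J(\tilde\theta)-L_\theta(\tilde\theta)|\le 2\epsilon d(d-1)\alpha^2.
$$

*In particular, the bound $2\epsilon d(d+1)\alpha^2$ of (Liu et al. 2019, Theorem 1) holds.*

*Proof.* By $|A_i|\le\epsilon$, independence and Equation (4), each of the $d(d-1)/2$ summands in Equation (8) has absolute value at most

$$
\epsilon\;\mathbb E[r_1]\cdots\mathbb E[r_{j-1}]\;\mathbb E|u_j|\;\mathbb E|u_i|\le4\epsilon\alpha^2.\qquad\blacksquare\tag{9}
$$

The improvement guarantee follows as in (Liu et al. 2019). Let $D_{KL}^{max}(\theta,\tilde\theta)$ be the largest KL divergence between corresponding coordinates of the two search distributions. Pinsker's inequality, $D_{TV}^2\le\frac12D_{KL}$, and Theorem 1 give

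$$
J(\tilde\theta)\ge M_\theta(\tilde\theta):=L_\theta(\tilde\theta)-\epsilon d(d-1)\,D_{KL}^{max}(\theta,\tilde\theta).\tag{10}
$$

Since $M_\theta(\theta)=J(\theta)$, every update with $M_\theta(\tilde\theta)\ge M_\theta(\theta)$ satisfies $J(\tilde\theta)\ge J(\theta)$.

### Extensions and Tightness

The following statements are not needed for Theorem 1. Their proofs are in the supplementary material at the end of the paper.

**Dependent coordinates.** The proof does not use the Gaussian form of the coordinates. It does not owe its brevity to their independence either.

**Proposition 1** *Let $p_\theta$ and $p_{\tilde\theta}$ draw each coordinate from a distribution that may depend on the preceding ones, with each new conditional distribution absolutely continuous with respect to the old one. Use these conditional distributions in Equations (1) and (2), and let $\alpha$ be the supremum of their TV distances over all indices and prefixes. Then Theorem 1 still holds.*

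**Higher orders.** For $S\subseteq\{1,\dots,d\}$, put $u_S=\prod_{k\in S}u_k$. Define

$$
L^{(m)}_\theta(\tilde\theta)=J(\theta)+\sum_{1\le|S|\le m}\mathbb E[u_SA_{\max S}],\tag{11}
$$

so that $L^{(1)}_\theta=L_\theta$. These are the ES analogues of the objectives of Tang, Valko, and Munos (2020).

**Proposition 2** *For $1\le m\le d$,*

$$
|J(\tilde\theta)-L^{(m)}_\theta(\tilde\theta)|\le\epsilon\binom d{m+1}(2\alpha)^{m+1}.
$$

**Tightness.** Any further reduction of the constant in Theorem 1 must use more about the search distribution than its product form.

**Proposition 3** *Let $d\ge2$. The smallest $C$ for which $|J(\tilde\theta)-L_\theta(\tilde\theta)|\le C\epsilon\alpha^2$ holds for all bounded $F$ and all product distributions $p_{\tilde\theta}\ll p_\theta$ is $2d(d-1)$.*

## Related Work

Theorem 1, with constant $2\epsilon d(d+1)$, is due to Liu et al. (2019). Their main text prepares for it with a performance difference identity. The proof itself is in a supplement that we have not seen, so our comparison is with the following two families of arguments.

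The first family compares the distributions of a *prefix* under two policies (Kakade and Langford 2002; Schulman et al. 2015; Achiam et al. 2017). Li et al. (2025) give a compact finite-horizon version, which already has the factor $2d(d-1)$. They assume rewards in $[0,1]$, but their argument works equally well under a bound on the advantages. We therefore claim no novelty for the constant. The saving is in the proof: Equation (6), which is checked by inspection, replaces both the performance difference identity and the coupling lemma. The only estimate left is the product of one-dimensional means in Equation (9).

The second family manipulates likelihood ratios. Qi et al. (2026) derive an exact remainder containing the likelihood ratio of a *suffix*, and obtain the bound $2d(d-1)\alpha^2\sup|F|$. On this route one still estimates the TV distance between suffix distributions; see also Mao et al. (2026). The resulting bound does not directly give Theorem 1. For example, $F(x)=\sum_i\operatorname{sgn}(x^i-\theta^i)$ has $\epsilon=1$ but takes both values $\pm d$. Zheng et al. (2025) expand the product of ratios and discard the nonlinear terms. Tang, Valko, and Munos (2020) expand the discounted objective to all orders and bound the tail by a geometric series, in terms of the maximum reward and within a radius of convergence. Grouping by the two largest indices keeps the advantage in every term and needs no restriction on $\alpha$.

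Both of our ingredients are old. Equation (6) and its higher-order form are versions, for unequal factors, of the identity of Bergström (1951) for convolutions; see Bikelis and Galinskis (2008) for a statement. Equation (7) is the baseline argument for policy gradients (Williams 1992), which Tang, Valko, and Munos (2020) also apply to higher-order terms.

## Conclusion and Future Work

We have shown that the error of the TRES approximation is exactly a sum over pairs of coordinates, and that each pair contributes at most $4\epsilon\alpha^2$. This gives the main theorem of Liu et al. (2019), and with it their improvement guarantee, directly from the definitions.

One question for future work is whether the higher-order approximations in Equation (11) can be estimated with low enough variance to allow more updates per batch.

## Supplementary Material

**Proof of Proposition 1.** Let $r_i$ be the ratio of the two conditional densities of $X^i$, and let $u_i=r_i-1$. Independence was used only in Equations (7) and (9). Equation (7) now follows from $\mathbb E[u_i\mid X^{1\cdots i-1}]=0$. For Equation (9), apply $\mathbb E[\,|u_k|\mid X^{1\cdots k-1}]\le2\alpha$ first with $k=i$ and then with $k=j$:

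$$
\mathbb E\big[r_1\cdots r_{j-1}|u_j||u_i|\big]\le4\alpha^2\,\mathbb E[r_1\cdots r_{j-1}]=4\alpha^2.\qquad\blacksquare
$$

**Proof of Proposition 2.** Group the monomials of degree greater than $m$ by the set $S$ of their $m+1$ largest indices:

$$
r_1\cdots r_d=\sum_{|S|\le m}u_S+\sum_{|S|=m+1}\Big(\prod_{k<\min S}r_k\Big)u_S.
$$

Multiply by $F(X)$, take expectations, and apply Equation (7) with $i=\max S$ to each nonconstant term. The first sum gives $L^{(m)}_\theta(\tilde\theta)$. As in Equation (9), each term of the second sum contributes at most $\epsilon(2\alpha)^{m+1}$ in absolute value. $\blacksquare$

**Proof of Proposition 3.** The constant $2d(d-1)$ is valid by Proposition 1. For the lower bound, fix $0<\alpha<\frac12$. Let each coordinate take the values $(-1,0,1)$ with probabilities $(\alpha,1-2\alpha,\alpha)$ under $p_\theta$ and $(0,1-2\alpha,2\alpha)$ under $p_{\tilde\theta}$. The TV distance in each coordinate is $\alpha$. With $\operatorname{sgn}(0)=0$, set

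$$
F(x)=\sum_{i=1}^d x^i\operatorname{sgn}(x^1+\dots+x^{i-1}).
$$

The coordinates have mean zero under $p_\theta$, so the $i$th advantage is the $i$th summand and $\epsilon=1$. Each sign also has mean zero under $p_\theta$ by symmetry, so $L_\theta(\tilde\theta)=J(\theta)=0$.

Under $p_{\tilde\theta}$, each coordinate has mean $2\alpha$, and the $i$th sign has mean $1-(1-2\alpha)^{i-1}$. Therefore

$$
J(\tilde\theta)=2\alpha\sum_{i=1}^d\big(1-(1-2\alpha)^{i-1}\big)=2d(d-1)\alpha^2+O(\alpha^3).
$$

Letting $\alpha\to0$ with $d$ fixed gives $C\ge2d(d-1)$. $\blacksquare$
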